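# A Short Proof that Multi-Step Attacks Have Larger Interactions than Single-Step Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) explain adversarial transferability through game-theoretic interactions between perturbation units. Their central theorem says that, for the second-order model of the loss, a multi-step attack has at least as large a total interaction as a single-step attack with the same strength or the same norm. Their proof spans four appendices and leaves the equal-norm case incomplete. This paper obtains both cases from one sum of nonnegative terms. The proof works for every symmetric Hessian and identifies the case of equality. We also give short proofs of their other two theorems and of their comparisons for six transferability-boosting attacks.

## 1 Introduction

A perturbation computed on one deep neural network (DNN) often fools another, and single-step attacks have been observed to transfer better than multi-step attacks [2]. Zhang et al. [1] relate this to the total interaction $\mathcal I(\delta)$ inside a perturbation $\delta$. Their Theorem 2 states that $\mathcal I(\delta^{\rm multi})\ge\mathcal I(\delta^{\rm single})$. It is the basis of their hypothesis about transferability and the model for their later comparisons, so we take it as the main theorem.

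**1. Proving both cases by one inequality.** Let $\lambda_i$ be the eigenvalues of the Hessian $H$, and let $\gamma_i$ be the coordinates of the gradient in an eigenbasis. The single-step attack multiplies every $\gamma_i$ by a constant $\eta$. The multi-step attack multiplies $\gamma_i$ by $D(\lambda_i)$, where $D$ is positive and increasing. If $D(\mu)=\eta$, then

$$\sum_i\gamma_i^2\,(\lambda_i-\mu)\,\big(D(\lambda_i)^2-\eta^2\big)\ge0 .$$

At equal strength $\mu=0$, and at equal norm the coefficient of $\mu$ vanishes. In both cases the sum is exactly $\mathcal I(\delta^{\rm multi})-\mathcal I(\delta^{\rm single})$. Appendix A gives the entire proof from the definitions, and Table 1 shows what it replaces.

**2. Reusing the argument.** Comparing multipliers, and subtracting a constant where a difference changes sign, also handles balanced predictions and the MI, RAP, IL, LinBP, PI and VR attacks.

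*Table 1: The two proofs of the main theorem.*

| Step | In [1] | Here |
|---|---|---|
| Formula for the perturbation | Matrix induction and geometric sums (App. B) | A scalar recursion |
| Formula for the interaction | Expansion of four coalition sums (App. C) | One surviving monomial |
| $H\succeq0$ | Frozen gates, softmax and sigmoid Hessians, Gershgorin discs (App. D) | Not needed |
| Equal strength | Power series and $H\succeq0$ (App. E) | The sum above |
| Equal norm | Chebyshev's inequality under an unproved ordering (App. E) | The same sum |

**Contributions.**

- We prove the main theorem in full, by a shorter argument with fewer hypotheses.
- We close the gap that [1] acknowledges in the equal-norm case and in the IL comparison. We also remove the balance assumption from the VR comparison.

Theorems keep their numbers from [1]. No result of [1] is used in any proof.

## 2 Related work

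**Adversarial transferability.** The closest work is [1] and its precursor by Wang et al. [3], which formulated the equal-strength comparison. The closed form of the multi-step perturbation appears in [1] and in Cheng et al. [4]. Shen et al. [5] recently stated a comparison of the same kind for a vision-language attack. We know of no complete proof of the equal-norm case in this literature.

**Interaction.** The interaction index is due to Grabisch and Roubens [6], and Theorem 1 to Ren et al. [7]. The identity $\mathcal I(\delta)=\delta^TH\delta$ and all the simplified attack models below come from [1]. The input Hessian of a ReLU classifier was studied in [8, 9].

**Inequalities from one sign change.** Subtracting a constant at a crossing point is a classical device. It gives a standard proof of the weighted Chebyshev inequality [10], and it underlies the cut criterion of Karlin and Novikoff [11]. Once the closed forms are known, the equal-norm case is an instance of that weighted inequality. It is also related to the monotonicity of the Rayleigh quotient under the power method and under imaginary-time evolution (see, e.g., [12]). We claim no novelty for the device. Our observation is that it treats both normalizations at once and makes semi-definiteness unnecessary.

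## 3 The relationship between attacking steps and interactions

**Adversarial attack.** Fix an input $x\in\mathbb R^n$. Let $g$ and $H$ be the gradient and the symmetric Hessian of the loss at $x$. All norms are Euclidean. Throughout, we work in the second-order model of [1].

**Assumption 1.** $\mathit{Loss}(x+\delta)=\mathit{Loss}(x)+g^T\delta+\frac12\delta^TH\delta$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$ with eigenvalues $\lambda_1,\dots,\lambda_n$, and put $\gamma_i=g^Tv_i$.

**Attacking utility.** The perturbation units are the coordinates $\Omega=\{1,\dots,n\}$. For $S\subseteq\Omega$, let $\delta^{(S)}$ agree with $\delta$ on $S$ and vanish elsewhere. The utility of $S$ is $v(S)=\mathit{Loss}(x+\delta^{(S)})-\mathit{Loss}(x)$.

### 3.1 Interactions

For $a\ne b$, the interaction $I^{(s)}_{ab}$ of order $s$ is the mean of

$$v(S\cup\{a,b\})-v(S\cup\{a\})-v(S\cup\{b\})+v(S)\tag{1}$$

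over all $S\subseteq\Omega\setminus\{a,b\}$ of size $s$. The interaction $I_{ab}$ is the mean of $I^{(s)}_{ab}$ over $s=0,\dots,n-2$. Following the footnote to Lemma 2 of [1], we set $I_{aa}=\delta_aH_{aa}\delta_a$ and include these terms in the total

$$\mathcal I(\delta)=\sum_{a,b\in\Omega}I_{ab}.$$

**Lemma 1** (**Total interaction,** proof in Appendix A). *We have $\mathcal I(\delta)=\delta^TH\delta$.*

The next identity is not needed for the main theorem.

**Theorem 1** (**Decomposition by order,** proof in Appendix B). *Summing over ordered pairs $a\ne b$,*

$$v(\Omega)-v(\emptyset)=\sum_a\big[v(\{a\})-v(\emptyset)\big]+\sum_{a\ne b}\sum_{s=0}^{n-2}\frac{n-1-s}{n(n-1)}I^{(s)}_{ab}.$$

### 3.2 Many steps vs. one step

The $m$-step attack of strength $\beta>0$ is gradient ascent with step size $\alpha=\beta/m$:

$$\delta^{(0)}=0,\qquad\delta^{(t+1)}=\delta^{(t)}+\alpha\big(g+H\delta^{(t)}\big).$$

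As in [1], the multi-step perturbation is $\delta^{\rm multi}=\lim_{m\to\infty}\delta^{(m)}$. The single-step perturbation is $\delta^{\rm single}=\eta g$ with $\eta>0$.

**Lemma 2** (**Multi-step perturbation,** proof in Appendix A). *We have*

$$\delta^{\rm multi}=\sum_iD_\beta(\lambda_i)\gamma_iv_i,\qquad\text{where}\quad D_\beta(\lambda)=\int_0^\beta e^{t\lambda}\,dt .$$

**Theorem 2** (**Main theorem,** proof in Appendix A). *Let $H$ be any symmetric matrix. Suppose that the two attacks have either*

*(a) equal strength, $\eta=\beta$, or*

*(b) equal norm, $\|\delta^{\rm single}\|=\|\delta^{\rm multi}\|$.*

*Then $\mathcal I(\delta^{\rm multi})\ge\mathcal I(\delta^{\rm single})$, with equality only if $\delta^{\rm multi}=\delta^{\rm single}$.*

**The gap in the earlier proof.** For case (b), the argument in [1] supposes that the numbers $\gamma_i^2(D_\beta(\lambda_i)^2-\eta^2)$ are ordered like the eigenvalues. This can fail: for $\lambda=(2,1,0)$ and $\gamma=(0,1,1)$, their signs are $0,+,-$. Our proof uses only their signs.

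**Finitely many steps.** When $H\succeq0$, the proof also applies to any finite sequence of positive step sizes with sum $\beta$. This includes the attack with $\ell_2$-normalized gradients. See the remark in Appendix A.

### 3.3 Understanding balanced predictions

The remaining results concern classifiers and use two further assumptions from [1].

**Assumption 2.** The ReLU gates are frozen, so the logits are $W^Tx$ plus a constant. The loss is the cross-entropy.

Let $p$ be the predicted distribution, $y$ the true class, and $Y$ its indicator vector. Differentiation gives

$$g=W(p-Y),\qquad H=W\big(\operatorname{diag}(p)-pp^T\big)W^T.\tag{2}$$

Thus $\delta^TH\delta$ is the variance of $(W^T\delta)_k$ when $k$ is drawn from $p$. In particular, $H\succeq0$.

**Assumption 3.** $W^TW=\kappa I$ with $\kappa>0$, and $p_y\ge\frac12$.

Suppose that $q_y=p_y$, and sort the wrong-class probabilities of $p$ and of $q$ in decreasing order. The prediction $q$ is *more balanced* than $p$ if each gap between consecutive entries of $q$ is at most the corresponding gap of $p$.

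**Theorem 3** (**Balance reduces interactions,** proof in Appendix C). *Let two DNNs satisfy Assumptions 2 and 3 with the same $\kappa$, and attack each by one step of the same size. If the second prediction is more balanced than the first, then the total interaction on the second DNN is at most that on the first.*

## 4 Unifying transferability-boosting attacks

We use Assumptions 1 and 2 and the attack models of [1], which omit signs and clipping. All statements concern these models. For a binary sigmoid classifier with logit gradient parallel to a unit vector $u$, we have $g=\gamma u$ and $H=\lambda uu^T$ with $\lambda\ge0$.

• **M1: MI Attack** [13]. Each step follows the mean of all gradients computed so far.

**Proposition 1** (Proof in Appendix D). *For the same $\alpha$ and $m$, we have $\mathcal I(\delta^{\rm mi})\le\mathcal I(\delta^{(m)})$.*

• **M2: RAP Attack** [14]. Each ascent step uses the gradient found after $m_r$ descent steps of size $\alpha$ from the current point. We let $\alpha\to0$ with $\alpha m=\beta$ and $\alpha m_r\to\beta_r\ge0$.

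**Proposition 2** (Proof in Appendix D). *We have $\mathcal I(\delta^{\rm rap})\le\mathcal I(\delta^{\rm multi})$.*

• **M3: IL Attack** [15]. The perturbation is modeled as a positive multiple of a multi-step perturbation of strength $\beta'\in(0,\beta]$.

**Proposition 3** (Proof in Appendix D). *At equal norm, $\mathcal I(\delta^{\rm il})\le\mathcal I(\delta^{\rm multi})$.*

• **M4: LinBP Attack** [16]. Some gates are skipped during back-propagation. In the setting of [1], the comparison does not depend on this rule.

**Proposition 4** (Proof in Appendix D). *For a binary classifier, every $\delta$ with $\|\delta\|=\|\delta^{\rm multi}\|$ satisfies $\mathcal I(\delta)\le\mathcal I(\delta^{\rm multi})$.*

• **M5: PI Attack** [17]. Infinitesimal ascent runs for strength $\beta_1$. It then continues for strength $\beta_2=\beta-\beta_1$ with the gradient multiplied by a fixed matrix $A$. This matrix moves a fraction $\tau_a$ of coordinate $a$ evenly to the neighbors of $a$.

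**Proposition 5** (Proof in Appendix D). *For a binary classifier, suppose that $\tau_a=\tau(|u_a|)$ for a nondecreasing function $\tau$ with values in $[0,1]$. Suppose also that the mean of $u$ over the neighbors of each unit equals its overall mean $\bar u$. Then $\mathcal I(\delta^{\rm pi})\le\mathcal I(\delta^{\rm multi})$.*

These are the two PI assumptions of [1]. The second is written there as an approximation and used as an equality.

• **M6: VR Attack** [18]. The gradient is averaged over centered isotropic Gaussian input noise. This gives $W(q-Y)$, where $q$ is the mean noisy prediction. Up to a common factor, the normalized single steps compared in [1] are

$$\delta^{\rm vr}=\frac{W(q-Y)}{1-q_y},\qquad\delta^{\rm ce}=\frac{W(p-Y)}{1-p_y}.$$

**Proposition 6** (Proof in Appendix C). *Under Assumption 3, $\mathcal I(\delta^{\rm vr})\le\mathcal I(\delta^{\rm ce})$.*

In [1], this requires the further assumption that noise shrinks every gap between wrong-class probabilities.

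**What is not proved here.** We make no claim about the other six methods of [1]. The SGM, GhostNet, FD and FI attacks have no formal statement there. The arguments for adversarial training and for the IA attack each contain a heuristic step about the outcome of training. We also do not prove that smaller interactions imply better transferability, which is Hypothesis 1 of [1].

## 5 Conclusion

The multiplier of the multi-step attack increases with curvature, while that of the single-step attack is constant. The two cross once, and this proves the main theorem under both normalizations for every symmetric Hessian. Similar scalar comparisons cover balanced predictions and six transferability-boosting attacks.

## Appendix A. Proof of the main theorem

**Proof of Lemma 1.** The utility $v(S)$ is a quadratic polynomial in the indicators $\mathbf 1_{k\in S}$. The difference (1) annihilates every monomial except $\mathbf 1_{a\in S}\mathbf 1_{b\in S}$, whose coefficient is $\delta_aH_{ab}\delta_b$. Hence (1) equals $\delta_aH_{ab}\delta_b$ for every $S$, and so does its average $I_{ab}$. Now sum over $a$ and $b$. ∎

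**Proof of Lemma 2.** Fix $i$ and write $\lambda=\lambda_i$. The coordinate of $\delta^{(t)}$ along $v_i$ is $d_t\gamma_i$, where

$$d_0=0,\qquad d_{t+1}=d_t+\alpha(1+\lambda d_t).\tag{3}$$

If $\lambda=0$, then $d_m=\beta=D_\beta(0)$. Otherwise, each step multiplies $1+\lambda d_t$ by $1+\alpha\lambda$. So $1+\lambda d_m=(1+\beta\lambda/m)^m$, and $d_m\to(e^{\beta\lambda}-1)/\lambda=D_\beta(\lambda)$. ∎

**Proof of Theorem 2.** The function $D_\beta(\lambda)=\int_0^\beta e^{t\lambda}dt$ increases continuously and strictly from $0$ to $\infty$ on $\mathbb R$. Choose $\mu$ with $D_\beta(\mu)=\eta$. Then $\lambda-\mu$ and $D_\beta(\lambda)^2-\eta^2$ always have the same sign. By Lemmas 1 and 2,

$$\begin{aligned}&\mathcal I(\delta^{\rm multi})-\mathcal I(\delta^{\rm single})-\mu\big(\|\delta^{\rm multi}\|^2-\|\delta^{\rm single}\|^2\big)\\&\qquad=\sum_i\gamma_i^2(\lambda_i-\mu)\big(D_\beta(\lambda_i)^2-\eta^2\big)\ \ge\ 0.\end{aligned}\tag{4}$$

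In case (a), $\mu=0$. In case (b), the two norms agree. Either way, (4) is the claimed inequality. Equality forces $\gamma_i=0$ or $D_\beta(\lambda_i)=\eta$ for each $i$, which means $\delta^{\rm multi}=\delta^{\rm single}$. ∎

**Remark (finitely many steps).** Let $H\succeq0$ and $g\ne0$, and fix the positive step sizes that the attack actually used. By (3), with $\alpha$ varying from step to step, $d_m$ is a polynomial in $\lambda$ with nonnegative coefficients and $d_m(0)=\beta$. It is therefore positive and nondecreasing on $[0,\infty)$. In case (a), take $\mu=0$. In case (b), $\eta^2$ is a weighted mean of the $d_m(\lambda_i)^2$, so $\eta=d_m(\mu)$ for some $\mu\ge0$. Then (4) holds with $d_m$ in place of $D_\beta$.

## Appendix B. Proof of the decomposition by order

**Proof of Theorem 1.** Let $f(s)$ be the mean of $v$ over sets of size $s$. By symmetry, the mean of $I^{(s)}_{ab}$ over the $n(n-1)$ ordered pairs is $f(s+2)-2f(s+1)+f(s)$. The claim therefore reads

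$$f(n)-f(0)=n\big(f(1)-f(0)\big)+\sum_{s=0}^{n-2}(n-1-s)\big(f(s+2)-2f(s+1)+f(s)\big).$$

This follows by telescoping twice. ∎

## Appendix C. Proof that balance and noise reduce interactions

Put $r=1-p_y\le\frac12$. For $k\ne y$, let $P_k=p_k/(1-p_y)$ and $Q_k=q_k/(1-q_y)$. By (2) and Assumption 3, on a DNN that predicts $p$,

$$\mathcal I\Big(\frac{W(q-Y)}{1-q_y}\Big)=\kappa^2\Phi(P,Q),\qquad\Phi(P,Q)=p_y+r\sum_kP_kQ_k^2-\Big(p_y-r\sum_kP_kQ_k\Big)^2.\tag{5}$$

The next lemma merges two moment calculations of [1] and weakens their hypothesis to one sign change.

**Lemma 3.** *Let $P$ and $Q$ be nonincreasing probability vectors. Suppose that for some index $k_0$, we have $P_k\ge Q_k$ when $k\le k_0$ and $P_k\le Q_k$ when $k>k_0$. Then $\Phi(Q,Q)\le\Phi(P,Q)\le\Phi(P,P)$.*

*Proof.* Every nonincreasing sequence $w$ satisfies

$$\sum_kw_k(P_k-Q_k)=\sum_k(w_k-w_{k_0})(P_k-Q_k)\ge0 .$$

Taking $w_k=Q_k$, $Q_k^2$, $P_k$ and $P_k(P_k+Q_k)$ gives

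$$\sum_kQ_k^{j+1}\le\sum_kP_kQ_k^j\le\sum_kP_k^{j+1}\qquad(j=1,2).$$

These sums lie in $[0,1]$. Since $r\le p_y$, the expression for $\Phi$ in (5) is nondecreasing in each of its two sums on that range. ∎

**Proof of Theorem 3.** For step size $\eta$, the two total interactions are $(\eta\kappa r)^2\Phi(P,P)$ and $(\eta\kappa r)^2\Phi(Q,Q)$. Neither changes when $P$ and $Q$ are sorted. After sorting, balance says that $P_k-Q_k$ is nonincreasing. Its sum is zero, so Lemma 3 applies. ∎

**Proof of Proposition 6.** Since $W^TW=\kappa I$, the noise induced on the logits has independent, identically distributed coordinates $\xi_k$. Put $X_k=e^{\xi_k}$ and $Z=\sum_kp_kX_k$, summing over all classes. Then $q_k=\mathbb E[p_kX_k/Z]$.

Let $p_i\ge p_j$, and let $Z'$ be $Z$ with $X_i$ and $X_j$ exchanged. We have

$$Z-Z'=(p_i-p_j)(X_i-X_j),$$

$$p_iZ'-p_jZ=(p_i^2-p_j^2)X_j+(p_i-p_j)\sum_{k\ne i,j}p_kX_k\ge0 .$$

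The exchange preserves the law of $X$. Therefore

$$q_i-q_j=\mathbb E\Big[X_i\Big(\frac{p_i}{Z}-\frac{p_j}{Z'}\Big)\Big]\ge0,\qquad\frac{q_i}{p_i}-\frac{q_j}{p_j}=\frac12\,\mathbb E\Big[(X_i-X_j)\Big(\frac1Z-\frac1{Z'}\Big)\Big]\le0 .$$

Order the wrong classes so that $P$ is nonincreasing. Then $Q$ is nonincreasing and $Q_k/P_k$ is nondecreasing. Both vectors sum to one, so Lemma 3 gives $\Phi(P,Q)\le\Phi(P,P)$. By (5), this is the claim. ∎

## Appendix D. Proofs for the MI, RAP, IL, LinBP and PI attacks

We may assume $g\ne0$. A perturbation $\sum_ie(\lambda_i)\gamma_iv_i$ has total interaction $\sum_i\lambda_ie(\lambda_i)^2\gamma_i^2$. Here every $\lambda_i\ge0$, so for MI and RAP it suffices to bound the multiplier $e$ between zero and that of ordinary ascent.

**Proof of Proposition 1.** The MI multiplier satisfies $e_0=0$ and

$$e_{t+1}=e_t+\frac{\alpha}{t+1}\sum_{s=0}^t(1+\lambda e_s).$$

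The sequence $d_t$ in (3) is increasing. If $0\le e_s\le d_s$ for all $s\le t$, it follows that $0\le e_{t+1}\le d_t+\alpha(1+\lambda d_t)=d_{t+1}$. By induction, $0\le e_m\le d_m$. ∎

**Proof of Proposition 2.** A descent step multiplies the gradient coordinate with eigenvalue $\lambda$ by $1-\alpha\lambda$. The RAP multiplier thus obeys (3) with $\alpha$ replaced by $\alpha(1-\alpha\lambda)^{m_r}$. As in Lemma 2, its limit is $D_s(\lambda)$ with $s=\beta e^{-\beta_r\lambda}\in(0,\beta]$. This lies between $0$ and $D_\beta(\lambda)$. ∎

**Proof of Proposition 3.** The IL multiplier is $\rho D_{\beta'}$ for some $\rho>0$. The ratio

$$R(\lambda)=\frac{D_\beta(\lambda)}{D_{\beta'}(\lambda)}=1+\frac{\int_0^{\beta-\beta'}e^{t\lambda}\,dt}{\int_0^{\beta'}e^{-t\lambda}\,dt}$$

is positive, continuous and nondecreasing. Equality of norms makes $\rho^2$ a weighted mean of the $R(\lambda_i)^2$, so $\rho=R(\mu)$ for some $\mu$. As in (4),

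$$\mathcal I(\delta^{\rm multi})-\mathcal I(\delta^{\rm il})=\sum_i\gamma_i^2D_{\beta'}(\lambda_i)^2(\lambda_i-\mu)\big(R(\lambda_i)^2-\rho^2\big)\ge0 .\qquad∎$$

**Proof of Proposition 4.** We have $\mathcal I(\delta)=\lambda(u^T\delta)^2\le\lambda\|\delta\|^2$. Equality holds for $\delta^{\rm multi}$, which is parallel to $u$ by Lemma 2. ∎

**Proof of Proposition 5.** The gradient at $x+\delta$ is $(\gamma+\lambda u^T\delta)u$. Hence $u^T\delta/\gamma$ obeys (3), with $\alpha$ multiplied by $\theta=u^TAu$ in the second stage. In the limit,

$$\mathcal I(\delta^{\rm pi})=\lambda\gamma^2D_{\beta_1+\theta\beta_2}(\lambda)^2 .$$

It suffices to show that $0\le\theta\le1$. The function $\psi(s)=s\,\tau(|s|)$ is nondecreasing. The hypothesis on neighbors gives

$$1-\theta=\sum_a\psi(u_a)(u_a-\bar u)=\sum_a\big(\psi(u_a)-\psi(\bar u)\big)(u_a-\bar u)\ge0 .$$

Since $|\psi(s)|\le|s|$, the Cauchy–Schwarz inequality bounds the first sum by $\|u\|\,\|u-\bar u\mathbf 1\|\le1$. ∎
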